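# Community Recovery on the Weighted Stochastic Block Model with Communities of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weighted stochastic block model with a fixed number of communities, the optimal misclustering rate is given by the Rényi divergence of order 1/2. Under regularity conditions, it is attained in polynomial time without knowledge of the weight distributions. We ask how much of this survives when all communities have the same fixed size $m$. For arbitrary weight distributions, we prove a lower bound on the number of misclustered nodes and an upper bound that matches it away from critical parameter values. The Rényi formula fails, and the Rényi divergences of all orders in $(0,1)$, known to leading order, do not determine the error exponent. For Gaussian weights, the number of errors jumps from zero to about $n^{1-1/m}$ at the exact recovery threshold. Tractability does survive: local search comes arbitrarily close to the optimal exponent in polynomial time. If $m\ge3$ and the likelihood ratio is monotone on each of $n^{o(1)}$ known intervals, the algorithm needs only the ranks of the weights within those intervals.

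## 1 Introduction

The edges of a network often carry weights, and these weights can be very informative about community membership. In record linkage, for example, a few similarity scores may suffice to identify the handful of records that describe one person. The communities in such a problem are small, and their number is proportional to the number of nodes.

The theory of the weighted stochastic block model (SBM) was developed for the opposite situation. Xu, Jog and Loh [13] consider a fixed number $K$ of communities, with weight distributions whose Rényi divergence $I$ of order 1/2 tends to zero. For equal community sizes and regular densities, they show that the optimal fraction of misclustered nodes is
$$\exp\big(-(1+o(1))\,nI/K\big).\tag{1.1}$$
Their algorithm attains this rate in polynomial time and does not use the densities.

In this paper, we examine these three conclusions (the formula, tractability and adaptivity) when $m=n/K$ is fixed and the weight distributions may vary arbitrarily with $n$. Each node has $m-1$ partners, so (1.1) suggests about $ne^{-(m-1)I}$ errors.

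Our lower bound shows that this prediction can be too small by a polynomial factor. The cause is collective. A small fraction of the communities have weak internal edges, and these communities can be broken up and reassembled among themselves in many equally plausible ways. The number of errors is essentially the size of the largest group in which this is possible. It is given by a fixed-point equation involving the Bayes errors of $m-1$ testing problems. Changing the order of the divergence cannot repair (1.1): we construct two models with different exponents whose Rényi divergences of every order in $(0,1)$ are asymptotically equal.

Importantly, the lower bound can be met efficiently, although maximum likelihood for $m\ge3$ contains the NP-hard problem of partitioning a graph into $m$-cliques. We show that bounded exchanges, carried out at many scales, reach the optimal exponent up to any fixed $\varepsilon>0$. The degree of the polynomial running time depends on $m$ and on the margin from the lower bound. For $m\ge3$ and piecewise monotone likelihood ratios with known breakpoints, the same holds when both distributions are unknown.

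Section 2 defines the model and reviews earlier work, and Section 3 describes the algorithm. Section 4 contains the main theorems and examples, and Section 5 gives their consequences for exact recovery. Section 6 outlines the analysis, and Section 7 lists open questions. Complete proofs are in the appendices.

## 2 Model and problem formulation

### 2.1 Model definition

Let $n=Km$ with $K,m\ge2$. Let $P,Q$ be probability measures that are not mutually singular. They may depend on $n$, and a missing edge is treated as one possible weight. Write $p,q$ for their densities with respect to a common measure, and $\ell=p/q\in[0,\infty]$.

**Definition 2.1.** (Weighted homogeneous SBM) The clustering $\sigma_0:[n]\to[K]$ is uniform among those with $m$ nodes in each community. Given $\sigma_0$, the weights $A_{uv}$, $u<v$, are independent. They have law $P$ if $\sigma_0(u)=\sigma_0(v)$, and law $Q$ otherwise.

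For $0<\alpha<1$, let
$$D_\alpha=-\frac1{1-\alpha}\log\int p^\alpha q^{1-\alpha},\qquad I=D_{1/2}.$$

A *packing* is a family of disjoint $m$-sets of nodes. An $m$-set $S$ is *false* if it is not a community, and $j(S)$ is the number of communities it meets.

A *split* $\lambda$ of an $m$-set is a partition into $|\lambda|\ge2$ parts. We write $\mathrm{cut}(\lambda)$ for the set of pairs it separates. There are at most $m^m$ splits. By convexity, a split with $j$ parts separates at least
$$e_j=(j-1)(m-j/2)$$
pairs, with equality when $j-1$ of the parts are singletons.

We write "whp" for "with probability tending to one."

### 2.2 Community estimation

#### 2.2.1 Misclustering error rate

As in [13], the loss is
$$l(\hat\sigma,\sigma_0)=\min_{\tau\in S_K}\frac1n\,\mathrm{Hamming}(\hat\sigma,\tau\circ\sigma_0).$$
Let $\mathrm{miss}(\hat\sigma)$ be the number of communities that are not clusters of $\hat\sigma$. Then $n\,l(\hat\sigma,\sigma_0)\le m\cdot\mathrm{miss}(\hat\sigma)$.

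The rate (1.1) was obtained for binary edges by Zhang and Zhou [15] and for labeled edges by Yun and Proutière [14]. Avrachenkov, Dreveton and Leskelä [3] allow arbitrary weights. Their bounds hold for every $K$, but are vacuous when $m$ is fixed.

The case $m=2$ is planted matching. The closest earlier result is due to Dai, Cullina and Kiyavash [6]. They find the error exponent of bipartite matching with Gaussian weights, including a jump at the exact recovery threshold, and they ask when such jumps occur. Our results cover all fixed $m$ and general weights. Example 4.1 with $m=2$ agrees with their curve.

#### 2.2.2 Exact recovery

An estimator achieves exact recovery if $l(\hat\sigma,\sigma_0)=0$ whp. Ding, Wu, Xu and Yang [7] locate the almost exact recovery threshold of sparse planted matching, and note that $I-\log n\to\infty$ suffices for exact recovery. Hou and Liu [9] study recovery thresholds for other hidden weighted graphs. Matchings with independent weights on hyperedges are treated in [1, 11].

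Wang and Hu [12] study the matching of feature vectors across several views. Their thresholds involve a minimum over partitions of the views, as does the multivariate mutual information of [4]. Splits play a similar role here. Our subject is the polynomial order of the error between the almost exact and exact thresholds, and whether it can be attained efficiently.

## 3 Recovery algorithm

### 3.1 Algorithm overview

The algorithm has two steps.

1. **Scoring.** Every $m$-set receives a score, determined by its weakest split.
2. **Local search.** We look for a packing with high scores, using exchanges of bounded size.

### 3.2 Scoring

Let $[z]=\min\{\max\{z,1\},n^2\}$, and set $0\cdot\infty=0$. When $P$ and $Q$ are known, we use the *likelihood score*
$$s(S)=\Big[\min_\lambda\Big(K\prod_{e\in\mathrm{cut}(\lambda)}\ell(A_e)\Big)^{1/|\lambda|}\Big].\tag{3.1}$$

When they are unknown and the weights are real, we divide $\mathbb R$ into $L$ intervals, called bins. A bin may be a single point. Let $C^+(a)$ and $C^-(a)$ consist of the points in the bin of $a$ that are at least $a$ and at most $a$, respectively. Let $\hat M$ be the empirical distribution of all $\binom n2$ weights, and put $\hat v(a)=\min_\pm\hat M(C^\pm(a))$. The *rank score* is
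$$s(S)=\Big[\min_\lambda\Big(\prod_{e\in\mathrm{cut}(\lambda)}\frac1{\hat v(A_e)}\Big)^{1/(|\lambda|-1)}\Big].\tag{3.2}$$

Before truncation, the logarithm of (3.2) is the strength [5] of the graph on $S$ with weights $-\log\hat v(A_e)$. Multiplying null probabilities is the idea behind Fisher's combination test and Hoeffding's test [8].

### 3.3 Local search

For a packing $\mathcal T$ and a *scale* $k\in[K]$, define
$$\Psi_k(\mathcal T)=\sum_{S\in\mathcal T}\log s(S)+(K-|\mathcal T|)\log k-k.$$
The scale serves as a guess at the number of communities still missing. An *$r$-move* turns one packing into another by adding at most $r$ sets and deleting at most $mr$ sets. The empty move is allowed.

> **Algorithm 3.1** Multiscale local search
>
> **Input:** Scores $s(S)$ and an integer $r$. **Output:** A clustering $\hat\sigma$.
>
> 1. Set $\mathcal T=\emptyset$ and $k=K$.
> 2. For each $k'\in[K]$, start from $\mathcal T$ and make $K$ successive $r$-moves, each maximizing $\Psi_{k'}$. Call the result $\mathcal T_{k'}$.
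> 3. If $\Psi_{k'}(\mathcal T_{k'})\ge\Psi_k(\mathcal T)+1$ for some $k'$, replace $(\mathcal T,k)$ by $(\mathcal T_{k'},k')$ and return to step 2.
> 4. Complete $\mathcal T$ arbitrarily to a partition into $m$-sets, and output it.

Since $-K\le\Psi_k\le2K\log n$, there are $O(n\log n)$ rounds. For fixed $m$ and $r$, the algorithm uses $n^{O(mr)}$ real arithmetic operations.

## 4 Analysis of misclustering error

For $2\le j\le m$ and $x,y>0$, define
$$F_j(y)=\int\min\big\{K\,p^{\otimes e_j},\ y^j\,q^{\otimes e_j}\big\},\qquad G(x)=\max_{2\le j\le m}\int_x^\infty\frac{F_j(y)}{y^2}\,dy .$$

Informally, $F_j(y)$ counts the communities that could not be put back together if they were broken into $j$ parts and mixed with the parts of $y$ others. The confusion sustains itself when $F_j(y)\gtrsim y$. The nonincreasing function $G(x)$ detects whether this happens for some $y\ge x$.

Each $F_j$ is nondecreasing, so we have
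$$F_j(y)\le\min\{K,y^j\},\qquad F_j(y)\le y\,G(x)\quad\text{for }y\ge x.\tag{4.1}$$

### 4.1 Rate of convergence

Our first bound ignores computation and needs no regularity conditions.

**Theorem 4.1.** *Let $x\ge1$. Let $\hat\sigma$ maximize $\sum_S\log(s(S)\vee x)$ over partitions into $m$-sets, where $s$ is the likelihood score. Then*
$$\mathbb P\{\mathrm{miss}(\hat\sigma)\ge x\}\le15\,(8m)^m\big(G(x)+1/n\big).$$

For rank scores we use the following condition.

**Assumption M.** The weights are real, $L=n^{o(1)}$, and some version of $\ell$ is monotone on each bin.

The directions of monotonicity need not be known. Assumption M covers every labeled SBM with $n^{o(1)}$ labels. It also covers the Gaussian and Laplace location families, with or without missing edges.

**Theorem 4.2.** *Fix $m$ and $\delta\in(0,1]$. Suppose $x=x_n\ge1$ satisfies $G(x)\le n^{-\delta}$. The output of Algorithm 3.1 satisfies $\mathrm{miss}(\hat\sigma)<2x$ whp in each of the following cases:*

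*(a) likelihood scores are used, and $r=\lceil24m/\delta\rceil$;*

*(b) $m\ge3$, Assumption M holds, rank scores are used, and $r=\lceil24m^3/\delta\rceil$.*

The algorithm does not use $x$, and in case (b) it uses neither $P$ nor $Q$. Both theorems are proved in Appendix B.

### 4.2 Lower bound

The following bound holds for all $m$, $P$ and $Q$. It applies to estimators that know the two distributions.

**Theorem 4.3.** *Suppose $\log K\ge11$, $x\ge1$ and $G(x)\ge5\log^2K$. Then every estimator satisfies*
$$\mathbb P\{n\,l(\hat\sigma,\sigma_0)\le x\}\le2K^{-x/2}.$$

The proof is in Appendix C. For fixed $m$, Theorems 4.1 and 4.3 leave undecided only those $x$ for which $G(x)$ lies between constant order and $5\log^2K$. On the polynomial scale, they give the following result, proved in Appendix D.

**Corollary 4.1.** *Fix $m$, and suppose that*
$$f(\beta)=\lim_{n\to\infty}\log_n\max_jF_j(n^\beta)$$
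*exists and is finite for every $\beta\ge0$. Suppose $\beta^*\in(0,1]$ is such that $f(\beta)<\beta$ for all $\beta>\beta^*$, and $f(\beta)>\beta$ on an open interval with right endpoint $\beta^*$. Then for every $\varepsilon>0$:*

*(a) every estimator misclusters more than $n^{\beta^*-\varepsilon}$ nodes whp;*

*(b) Algorithm 3.1, with likelihood scores and a large enough constant $r$, misclusters at most $n^{\beta^*+\varepsilon}$ nodes whp.*

*If instead $f(\beta)<\beta$ for all $\beta\ge0$, that algorithm achieves exact recovery. When $m\ge3$ and Assumption M holds, rank scores give the same guarantees.*

### 4.3 Examples

**Example 4.1.** (Gaussian weights) Let $P=N(\mu,1)$ and $Q=N(0,1)$, with $(m-1)I=\kappa\log n$ for a constant $\kappa>0$. Appendix D shows that recovery is exact for $\kappa>1$, while for $\kappa<1$,
$$\beta^*=1-\frac1m\Big(\sqrt\kappa-\sqrt{(m-1)(1-\kappa)}\Big)_+^2.\tag{4.2}$$
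The Rényi formula predicts the exponent $1-\kappa$. As $\kappa\uparrow1$, this prediction tends to zero, whereas $\beta^*\to1-1/m$. For $m\ge3$, rank scores with a single bin suffice.

**Example 4.2.** (Finitely many labels) Suppose label $i$ has probability $n^{-a_i+o(1)}$ under $Q$ and $n^{-b_i+o(1)}$ under $P$. An infinite exponent denotes probability zero. For a vector $z$ of $e_j$ labels, let $a(z)$ and $b(z)$ be the sums of the corresponding exponents. Since $F_j$ is a finite sum,
$$f(\beta)-\beta=\max_{j,z}\min\{1-b(z)-\beta,\ (j-1)\beta-a(z)\}.$$
It follows that
$$\beta^*=\max\Big\{1-b(z):\ \frac{a(z)}{j-1}+b(z)<1\Big\},\tag{4.3}$$
provided the value is unchanged when "$<$" is replaced by "$\le$". If no pair $(j,z)$ satisfies the weak inequality, recovery is exact.

Every $j$ is needed in the definition of $G$. To see this, take three labels with exponents $(\infty,0)$, $(0,\infty)$ and $(a,b)$, where $0<b\le1/(2m^2)$. Then $j$ is feasible in (4.3) exactly when
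$$a<\frac1{m-j/2}-(j-1)b,$$
and the right side is strictly increasing in $j$. As $a$ grows, $\beta^*$ descends a staircase with the $m-1$ values $1-e_2b,\dots,1-e_mb$, after which recovery is exact.

**Example 4.3.** (Equal divergences, different exponents) In the setting of Example 4.2,
$$\frac{(1-\alpha)D_\alpha}{\log n}\to\min_i\{\alpha b_i+(1-\alpha)a_i\}.$$
Let $b_0=1/(2(m-1))$, and take two labels with exponents $(2m,0)$ and $(0,b_0)$. Feasible vectors use only the second label, so $\beta^*=1/2$.

Now add a third label with exponents $\big(\tfrac14,(1-\tfrac1{8m})b_0\big)$. This point is a convex combination of the first two, so the limit above is unchanged for every $\alpha\in(0,1)$. Take $j=2$, and let $z$ contain the third label once and the second label $m-2$ times. Then $f(\beta)>\beta$ for $1/4<\beta<1-b(z)$. By (4.1) and Theorem 4.3, the error exponent is now at least
$$\frac12+\frac1{16m(m-1)}.$$

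## 5 Exact recovery thresholds

Rényi divergences reappear when $F_j$ is integrated over all scales. Define
$$T=\min\Big\{(m-1)D_{1/2},\ \frac m2D_{1-1/m}\Big\}.$$

**Corollary 5.1.** *Fix $m$ and $\varepsilon>0$.*

*(a) If $T-\log n\to\infty$, exact recovery is possible.*

*(b) If $T\ge(1+\varepsilon)\log n$, it is possible in polynomial time. Rank scores suffice when $m\ge3$ and Assumption M holds.*

*(c) If $T\le\log n-5\log\log n$, every estimator fails whp.*

The proof is in Appendix D.

## 6 Proof sketch: Recovery algorithm

The analysis rests on three propositions, proved in Appendix A. Throughout the upper bound proofs, we condition on $\sigma_0$.

### 6.1 Comparing false sets with communities

An individual false set may have a high score. We show that disjoint false sets cannot jointly outscore the communities containing them, even when each is counted $j(S)-1$ times.

Fix $x\ge1$. Call a collection of random variables $g$ *admissible* if the following hold.

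- For each community $B$, the value $g(B)\in[1,\infty)$ is a function of the within-community weights.
- For each false set $S$, the value $g(S)\ge0$ is a function of the between-community weights inside $S$, and
$$\mathbb E\big(g(S)^{j(S)-1}-x^{j(S)-1}\big)_+\le m.$$

Put $Z=\sum_B1/(g(B)\vee x)$ and $\theta=8^m$.

**Proposition 6.1.** *Let $g$ be admissible and $t\ge1$. With probability at least $1-15\theta t\,\mathbb EZ$, every family $\mathcal U$ of $k\ge x$ communities and every packing $\mathcal T$ of false sets inside $\bigcup\mathcal U$ satisfy*
$$\sum_{S\in\mathcal T}(j(S)-1)\log_+\frac{g(S)}{\theta k}<\sum_{B\in\mathcal U}\log\frac{g(B)\vee x}{\theta k}-k\log t.\tag{6.1}$$

### 6.2 Existence of an improving move

The factor $j(S)-1$ is exactly what a bounded exchange requires. The next statement is in the spirit of local search for set packing [10]. It is a set-by-set form of the approximation factor $m-1+\varepsilon$ of Arkin and Hassin [2].

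**Proposition 6.2.** *Let $\mathcal U$ be a family of $k\ge1$ communities, and $\mathcal T$ a packing of false sets inside $\bigcup\mathcal U$. Let $W,\Gamma>0$, and suppose a real function $w\le W$ satisfies*
$$\sum_{S\in\mathcal T}(j(S)-1)\,w(S)_+\le\sum_{B\in\mathcal U}w(B)-\Gamma k.\tag{6.2}$$
*If $r\ge4mW/\Gamma$ is an integer, then some $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\le r$ satisfies*
$$\sum_{B\in\mathcal U'}w(B)-\sum_{S\in\mathcal T:\ S\text{ meets }\bigcup\mathcal U'}w(S)\ge\Gamma/2 .$$

### 6.3 Choice of scale

Suppose $k$ communities are missing. Changing to scale $k$ costs at most $k$, after which order $k$ moves each gain order $\log n$. Hence the algorithm cannot stop early.

**Proposition 6.3.** *Fix $m$ and $\gamma>0$, and let $1\le x\le K$. Suppose $g$ is admissible and $\mathbb EZ=O(n^{-\gamma})$. Suppose that for some deterministic $\rho=n^{o(1)}$, the scores $s\in[1,n^2]$ satisfy whp*
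$$s(B)\ge g(B)/\rho\quad\text{and}\quad s(S)\le\rho\,g(S)$$
*for all communities $B$ and false sets $S$. Then Algorithm 3.1 with $r=\lceil24m/\gamma\rceil$ has $\mathrm{miss}(\hat\sigma)<2x$ whp.*

## 7 Conclusion

For communities of a fixed common size, the Rényi formula must be replaced by a fixed-point condition. The resulting exponent can be approached in polynomial time, and for $m\ge3$ under Assumption M, without knowing the weight distributions. Several questions remain.

1. Our running time has a large degree. Can message passing or a small linear program attain the same exponent?
2. Is there a computational gap when $G(x)$ tends to zero more slowly than every power of $n$?
3. Can the bins in Assumption M be learned from the data, and can communities of different sizes be handled?

## A Proofs of propositions in Section 6

### A.1 Proof of Proposition 6.1

Condition on the within-community weights. Fix $\mathcal U$ of size $k\ge x$, and put $y=\theta k$. Define
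$$\xi(S)=\big((g(S)/y)^{j(S)-1}-1\big)_+,\qquad V=\sum_{\mathcal T}\prod_{S\in\mathcal T}\xi(S),$$
where the sum runs over all packings of false sets inside $\bigcup\mathcal U$, including the empty one.

Admissibility gives $\mathbb E\xi(S)\le my^{1-j(S)}$. The variables attached to disjoint sets are independent, and at most $k^j2^{jm}$ of the sets have $j(S)=j$. Hence
$$\mathbb EV\le\exp\Big(\sum_S\mathbb E\xi(S)\Big)\le\exp\Big(km\theta\sum_{j\ge2}(2^m/\theta)^j\Big)\le\exp(2km/2^m)\le e^k.$$

The exponential of the left side of (6.1) is $\prod_{S\in\mathcal T}(1+\xi(S))$, which is at most $V$. By Markov's inequality, (6.1) fails for some $\mathcal T$ with probability at most
$$(et\theta k)^k\prod_{B\in\mathcal U}\frac1{g(B)\vee x}.$$

The sum over all $\mathcal U$ of size $k$ is at most $(et\theta kZ)^k/k!\le(e^2t\theta Z)^k$. If $e^2t\theta Z\le1/2$, summing over $k\ge1$ bounds the failure probability by $2e^2t\theta Z$. Otherwise this bound is trivial. Taking expectations finishes the proof, since $2e^2<15$. ∎

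### A.2 Proof of Proposition 6.2

Any $i$ members of $\mathcal T$ cover $im$ nodes, so they meet at least $i$ communities. By Hall's theorem, there is an injection $S\mapsto B(S)\in\mathcal U$ such that $B(S)$ meets $S$. Choose a second community $B'(S)$ that meets $S$, and join $B(S)$ to $B'(S)$ by an edge.

The resulting multigraph on $\mathcal U$ has maximum degree at most $m$. By injectivity, no component has more edges than vertices. Each component is therefore a tree with at most one extra edge.

Delete the extra edge from each component with more than $r$ vertices. This removes at most $k/r$ edges. In a rooted tree with more than $r$ vertices, take a lowest vertex whose subtree has more than $r$ vertices. One of its children has a subtree of size between $r/m$ and $r$. Detach that subtree and repeat. After at most $2mk/r$ deletions in total, all components have at most $r$ vertices.

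A set $S\in\mathcal T$ meets at most $j(S)-1$ of these components if its edge survives, and at most $j(S)$ otherwise. Sum the quantity in the conclusion over all components $\mathcal U'$. The result is at least
$$\sum_{B\in\mathcal U}w(B)-\sum_{S\in\mathcal T}(j(S)-1)w(S)_+-\frac{2mkW}r\ge\frac{\Gamma k}2.$$
There are at most $k$ components, so one of them contributes at least $\Gamma/2$. ∎

### A.3 Proof of Proposition 6.3

Apply Proposition 6.1 with $t=n^{\gamma/2}$. Whp, inequality (6.1) holds throughout, the score comparisons hold, and $Z\log n\le1$. We work on this event.

Let $k_0\in[K]$ satisfy $k_0\ge2x$, and put $w=\log(s/k_0)\le2\log n$. Consider $\mathcal U$ of size $k\in[k_0/2,2k_0]$ and a packing of false sets inside its union. This packing has at most $k$ members.

At most $xZ$ communities have $g(B)<x$. Replacing $g(B)\vee x$ by $g(B)$ in (6.1) therefore costs at most $xZ\log x\le k$. Replacing $g$ by $s$, and $\theta k$ by $k_0$, costs $o(k\log n)$ uniformly. Thus (6.2) holds for large $n$, with $\Gamma=(\gamma/3)\log n$.

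The false members of any packing lie inside the union of the communities that it omits. Proposition 6.2 now yields the following fact: if a packing omits between $k_0/2$ and $2k_0$ communities, some $r$-move raises $\Psi_{k_0}$ by at least $\Gamma/2$.

Suppose the algorithm stops at $(\mathcal T,k)$, and that $\mathcal T$ omits $k_0\ge2x$ communities. Since $u=K-|\mathcal T|\le k_0$,
$$\Psi_k(\mathcal T)-\Psi_{k_0}(\mathcal T)=u\log(k/k_0)-k+k_0\le k_0.$$

An $r$-move changes the number of omitted communities by at most $mr$. So each of the first $\lfloor k_0/(2mr)\rfloor+1\le K$ moves at scale $k_0$ gains at least $\Gamma/2$. Later moves lose nothing. For large $n$, it follows that
$$\Psi_{k_0}(\mathcal T_{k_0})-\Psi_k(\mathcal T)\ge\frac{\Gamma k_0}{4mr}-k_0\ge1.$$
This contradicts the stopping rule. ∎

## B Proofs of Theorems 4.1 and 4.2

We may assume $x\le K$ and $G(x)\le1$, since the claims are otherwise trivial.

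Let $R$ be the product of $\ell$ over $e\ge e_j$ coordinates. Integrating out the extra coordinates gives
$$K\,P^{\otimes e}\{KR\le y^j\}+y^jQ^{\otimes e}\{KR>y^j\}=\int\min\{Kp^{\otimes e},y^jq^{\otimes e}\}\le F_j(y).\tag{B.1}$$

### B.1 Likelihood scores

For a community, let $g(B)=s(B)$. For a false set $S$ with $j(S)=j$, let $R$ be the product of $\ell$ over its between-community pairs, and put $g(S)=1\vee(KR)^{1/j}$. The communities induce a split of $S$, so $s(S)\le g(S)$. By (B.1),
$$\mathbb E\big(g(S)^{j-1}-x^{j-1}\big)_+=(j-1)\int_x^\infty y^{j-2}\,\mathbb P\{g(S)>y\}\,dy\le(j-1)G(x).$$
Hence $g$ is admissible. A union bound over splits, together with (B.1), gives
$$\mathbb EZ=K\int_x^\infty\mathbb P\{s(B)\le y\}\,\frac{dy}{y^2}\le m^mG(x)+\frac1n.\tag{B.2}$$
The last term accounts for $y\ge n^2$. Theorem 4.2(a) follows from Proposition 6.3 with $\gamma=\delta$.

For Theorem 4.1, suppose the maximizer omits a family $\mathcal U$ of $k\ge x$ communities. It covers their union by a packing $\mathcal T$ of exactly $k$ false sets. By optimality and $x\le\theta k$,
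$$\sum_{B\in\mathcal U}\log\frac{g(B)\vee x}{\theta k}\le\sum_{S\in\mathcal T}\log\frac{s(S)\vee x}{\theta k}\le\sum_{S\in\mathcal T}\log_+\frac{g(S)}{\theta k}.$$
This violates (6.1) with $t=1$. Proposition 6.1 and (B.2) finish the proof. ∎

### B.2 Rank scores

We verify the hypotheses of Proposition 6.3 with $\gamma=\delta/m^2$. Put $v(a)=\min_\pm Q(C^\pm(a))$ and $N=\binom n2$.

**Step 1: Empirical ranks.** We claim that whp, for every pair $e$,
$$\frac{v(A_e)}{2\log^2n}\le\hat v(A_e)\le14\max\{v(A_e),1/K\}.\tag{B.3}$$

The mean of $\hat M$ is $M=\omega P+(1-\omega)Q$, where $\omega=(m-1)/(n-1)\le1/K$. Condition on $A_e=a$, and let $C$ be either of $C^\pm(a)$. Then $N\hat M(C)-1$ is a sum of independent indicators, with mean between $NM(C)-1$ and $NM(C)$. Also,
$$Q(C)/2\le M(C)\le Q(C)+1/K.$$

The Chernoff bound gives $\hat M(C)\le7(Q(C)+1/K)$, except with probability $2^{-n}$. If $NM(C)\le\log^2n$, then $\hat M(C)\ge1/N\ge M(C)/\log^2n$. Otherwise, $\hat M(C)\ge M(C)/2$, except with probability $e^{-(\log^2n-1)/8}$. A union bound proves (B.3).

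**Step 2: False sets.** For a false set $S$ with $j(S)=j$, let
$$h(S)=\min\Big\{n^2,\ \prod_ev(A_e)^{-1/(j-1)}\Big\},$$
where the product is over its between-community pairs. Under (B.3), $s(S)\le(2\log^2n)^{m^2}h(S)$.

For each bin and each sign, the points $a$ of the bin with $Q(C^\pm(a))\le z$ have $Q$-mass at most $z$. Thus $Q\{v\le z\}\le2Lz$. By independence,
$$\mathbb Eh(S)^{j-1}\le\prod_e\mathbb E\min\{1/v(A_e),n^{2m}\}\le(1+4mL\log n)^{m^2}=:\rho_0.$$
So $g(S)=h(S)/\rho_0$ meets the admissibility condition, and $\rho_0=n^{o(1)}$.

**Step 3: Communities.** Put $w_e=-\log v(A_e)\in[0,\infty]$, and define $c(B)$ by
$$\log c(B)=\min_\lambda\frac1{|\lambda|-1}\sum_{e\in\mathrm{cut}(\lambda)}w_e.$$
We claim that
$$K\,\mathbb P\{c(B)\le y\}\le m^mn^{-\delta}y\qquad\text{for all }y\ge x.\tag{B.4}$$

Fix a split with $j$ parts. Suppose its cut weights $z=(z_e)$ satisfy $\prod_ev(z_e)\ge y^{1-j}$. Almost surely, every $\ell(z_e)$ is positive. By Assumption M, for each $e$ we have $\ell\ge\ell(z_e)$ throughout one of $C^\pm(z_e)$. The product of these sets has mass at least $y^{1-j}$ under the product of $Q$, and $R\ge R(z)$ on it.

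If $KR(z)>y^j$, then (B.1) would give $F_j(y)\ge y$. But (4.1) gives $F_j(y)\le n^{-\delta}y$. Hence $KR(z)\le y^j$, an event of probability at most $F_j(y)/K$ by (B.1). Summing over splits proves (B.4).

**Step 4: The floor in (B.3).** Define $c'(B)$ in the same way as $c(B)$, using the capped weights $w_e\wedge\log K$. Put $g(B)=\min\{c'(B),n^2\}\ge1$. Under (B.3), $s(B)\ge14^{-m^2}g(B)$. It remains to bound $\mathbb EZ$.

Take a split $\lambda$ with $j$ parts. Merge parts that are joined by a pair with $w_e>\log K$, until no such pair remains between parts. Suppose $j'$ parts remain. The mergers use $j-j'$ pairs of capped weight $\log K$, and the pairs still separated are unaffected by the cap. Hence
$$\sum_{e\in\mathrm{cut}(\lambda)}(w_e\wedge\log K)\ge(j-j')\log K+(j'-1)\log c(B).\tag{B.5}$$
In particular, $g(B)\ge\min\{c(B),K\}$.

Let $\eta=\delta/m$. Call $B$ *good* if $c(B)\ge K^{1+\eta}$ and all its pairs have $w_e\ge\eta\log K$. For a good community, the left side of (B.5) is at least $(j-1+\eta)\log K$. This is immediate if $j'\ge2$. If $j'=1$, then $m\ge3$ gives $e_j>j-1$, so the cut contains a further pair, which contributes at least $\eta\log K$. Thus good communities have $g(B)\ge K^{1+\eta/m}$.

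If all $m-1$ pairs at a given node of $B$ have $w_e<\eta\log K$, then $c(B)\le K$. By independence and (B.4),
$$\mathbb P\{w_e<\eta\log K\}^{m-1}\le m^mn^{-\delta},\qquad\mathbb P\{c(B)<K^{1+\eta}\}\le m^mn^{\eta-\delta}.$$
So $B$ fails to be good with probability $O(n^{-\eta})$. Finally,
$$\frac1{\min\{c(B),K\}\vee x}=\frac1K+\int_x^K\mathbf 1\{c(B)\le y\}\,\frac{dy}{y^2}.$$
Using (B.4) once more, we obtain
$$\mathbb EZ\le K^{-\eta/m}+O(n^{-\eta})+m^mn^{-\delta}\log K=O(n^{-\delta/m^2}).$$
Proposition 6.3 now proves Theorem 4.2(b). ∎

## C Proof of Theorem 4.3

It suffices to treat deterministic estimators. Since $F_j\le K$, we have $x<K$ and
$$G(x)\le1+(\log K)\max_j\max_{x\le y\le K}\frac{F_j(y)}y.$$
Hence there are $j$ and $y\ge x$ such that
$$F:=F_j(y)\ge4y\log K\ge44y.\tag{C.1}$$

**Step 1: Marking weak communities.** Generate the weights on the template $[K]\times[m]$, whose rows are the communities. Then name the nodes by an independent uniform bijection to $[n]$. In each row, call positions $1,\dots,j-1$ *loose*, and call the remaining positions the *core*.

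Let $z$ be the weights of the $e_j$ pairs in a row that involve a loose position. Independently for each row, mark it with probability
$$\min\Big\{1,\frac{y^jq^{\otimes e_j}(z)}{Kp^{\otimes e_j}(z)}\Big\}.$$
The number $k$ of marked rows is $\mathrm{Binomial}(K,F/K)$, so $\mathbb P\{k<F/2\}\le e^{-F/8}$.

Given the marks, the vectors $z$ of the marked rows are independent of each other and of all other weights. Each has density
$$\frac1F\min\{Kp^{\otimes e_j},y^jq^{\otimes e_j}\}\le\frac{y^j}F\,q^{\otimes e_j}.\tag{C.2}$$

**Step 2: Side information.** Condition on the following:

- the marks;
- the names of the nodes at all positions in unmarked rows and in cores;
- for each loose position, the *set* of nodes occupying it in marked rows.

What remains is the assignment $\tau$ of loose nodes to marked cores. It is uniform on $(k!)^{j-1}$ possibilities.

Let $\nu$ be the law of $A$ obtained by replacing the density (C.2) with $q^{\otimes e_j}$. Under $\nu$, all pairs involving a loose node of a marked row have independent weights with law $Q$. Thus $\nu$ does not depend on $\tau$. By (C.2), the law of $A$ given $\tau$ is at most $(y^j/F)^k\nu$.

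Let $\sigma_\tau$ be the clustering determined by $\tau$, and let $\mathcal V(A)$ be the set of $\tau$ with $n\,l(\hat\sigma(A),\sigma_\tau)\le x$. The conditional probability of at most $x$ errors is then at most
$$\frac{(y^j/F)^k}{(k!)^{j-1}}\,\sup_A|\mathcal V(A)|.\tag{C.3}$$

**Step 3: Counting.** Suppose $k\ge F/2$. By the triangle inequality, two members of $\mathcal V(A)$ give clusterings that differ in at most $2x$ nodes after relabeling. All clusters have size $m$, so the two clusterings share all but at most $2x$ clusters.

Fix one member of $\mathcal V(A)$. Any other is specified by the cores whose clusters change and by the loose nodes assigned to those cores. Since $2x\log k\le F/2\le k$ by (C.1),
$$|\mathcal V(A)|\le2^kk^{2x(j-1)}\le e^{jk}.$$
Also $k!\ge(F/2e)^k$. Hence (C.3) is at most
$$(2e^2y/F)^{jk}\le(2e^2/44)^{jk}\le e^{-jk}\le e^{-F}.$$
Altogether, the probability of at most $x$ errors is at most $2e^{-F/8}\le2K^{-x/2}$. ∎

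## D Proofs of the corollaries and of (4.2)

### D.1 Proof of Corollary 4.1

For $c\ge1$, we have $F_j(y)\le F_j(cy)\le c^mF_j(y)$. The functions converging to $f$ are therefore $m$-Lipschitz, and the convergence is uniform on $[0,2]$. The range $y\ge n^2$ contributes at most $1/n$ to $G$.

It follows that for each $\beta>\beta^*$, there is a $\delta>0$ with $G(n^\beta)\le n^{-\delta}$ for large $n$. For $\beta$ just below $\beta^*$, (4.1) gives $G(n^\beta)\ge n^{f(\beta)-\beta+o(1)}$. Theorems 4.2 and 4.3 yield (b) and (a).

If $f(\beta)<\beta$ everywhere, the same argument gives $G(1)\le n^{-\delta}$. Theorem 4.2 then gives $\mathrm{miss}(\hat\sigma)<2$ whp. A partition into $m$-sets cannot miss exactly one community, so recovery is exact. ∎

### D.2 Gaussian weights

Here $I=\mu^2/4$. Put $t_j=2\kappa e_j/(m-1)$. The sum of the weights is sufficient, and Laplace's method gives
$$f(\beta)=\max_j\max_{z\in\mathbb R}\min\{1-(z-\sqrt{t_j})^2,\ j\beta-z^2\}.$$
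Thus $f(\beta)<\beta$ for $\beta>1$.

For $0\le\beta\le1$, write $\beta=\cos^2\phi$ and $\sin\phi_j=j^{-1/2}$, with angles in $[0,\pi/2]$. Then $f(\beta)\ge\beta$ exactly when, for some $j$,
$$\sqrt{t_j}\le\sqrt{1-\beta}+\sqrt{(j-1)\beta}=\sqrt j\cos(\phi_j-\phi).$$
For $0<\beta<1$, strict inequality here gives $f(\beta)>\beta$. Moreover,
$$\frac{t_j}j=\kappa\Big(1+\frac{(j-2)(m-j)}{j(m-1)}\Big)\ge\kappa,$$
with equality at $j=m$. Hence $f(\beta)<\beta$ everywhere when $\kappa>1$.

Now let $\kappa<1$. Since $\phi_m\le\phi_j$, the condition on the range $\phi\le\phi_m$ holds for some $j$ exactly when it holds for $j=m$. Therefore $\beta^*=\cos^2\phi^*$, where $\phi^*=(\phi_m-\arccos\sqrt\kappa)_+$. Expanding $\sin\phi^*$ gives (4.2). ∎

### D.3 Proof of Corollary 5.1

For $a,b\ge0$,
$$\int_0^\infty\min\{a,y^jb\}\,\frac{dy}{y^2}=\frac j{j-1}\,a^{1-1/j}b^{1/j}.$$
Put $T_j=(m-j/2)D_{1-1/j}$. Fubini's theorem gives
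$$\int_0^\infty\frac{F_j(y)}{y^2}\,dy=\frac j{j-1}\exp\Big(\frac{j-1}j(\log K-T_j)\Big).$$
By (4.1), the range $y\le1$ contributes at most 1.

The function $\psi(t)=-\log\int p^{1-t}q^t$ is smooth and concave on $(0,1)$. Hence $d(j)=D_{1-1/j}=j\psi(1/j)$ is concave on $(1,\infty)$. Being nonnegative there, it is also nondecreasing. On $[2,m]$, the second derivative of $(m-j/2)d(j)$ is therefore
$$-d'(j)+(m-j/2)d''(j)\le0.$$
Consequently $\min_jT_j=\min\{T_2,T_m\}=T$.

Let $\Delta=\log K-T$. We have shown that $G(1)\le2e^{\Delta/2}$ when $\Delta\le0$, and that $G(1)\ge e^{\Delta/2}-1$ when $\Delta\ge0$. The three claims follow from Theorems 4.1, 4.2 and 4.3 with $x=1$. ∎
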